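# Total Generalized Variation Denoising Creates No Singular Part in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the denoising of scalar images on a bounded planar Lipschitz domain with quadratic fidelity and total generalized variation of arbitrary order and weights. For data $f$ of bounded variation, the singular part of the derivative of the minimizer $u$ is shown to satisfy $D^su=\theta D^sf$ with $0\le\theta\le1$. Thus neither jumps nor Cantor-type staircases are created or amplified. This follows from a local estimate for the variation carried by steep slopes. The estimate also shows that data in $W^{1,1}$ yield solutions in $W^{1,1}$ and that local $W^{1,p}$ regularity is preserved for $p<3/2$. The functional is not smoothed, and neither the data nor the solution is assumed to be bounded.

**Key words.** total generalized variation, staircasing, Cantor part, Sobolev regularity, bounded deformation, transport rays

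**AMS subject classifications.** 49N60, 26B30, 49Q20, 68U10

## 1. Introduction.

Variational denoising recovers an image on a domain $\Omega$ from data $f$ by solving

$$\min_{u\in L^2(\Omega)}\ \frac12\|u-f\|_2^2+\lambda\,\mathrm{TGV}_\alpha^k(u),\qquad \lambda>0. \tag{1.1}$$

For $k=1$ this is the total variation model of [ROF]. For $k\ge2$ the regularizer is the total generalized variation of Bredies, Kunisch, and Pock [BKP], which was designed to keep edges sharp without breaking slanted regions into steps. In the second-order case,

$$\mathrm{TGV}^2_\alpha(u)=\min_{w\in \mathrm{BD}(\Omega)}\ \alpha_1|Du-w|(\Omega)+\alpha_0|\mathcal Ew|(\Omega), \tag{1.2}$$

where $\mathcal E$ is the symmetrized derivative.

The design goal raises a structural question. The derivative of a function of bounded variation splits as

$$Du=\nabla u\,\mathcal L^2+D^su,\qquad D^su=D^ju+D^cu .$$

Accordingly, a ramp can degenerate in two ways. It can acquire jumps, or it can acquire a Cantor part, like the devil's staircase, which is continuous but rises only on a null set. The functional charges both at the same finite rate, so nothing in (1.1) visibly excludes either.

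In this paper we show that, for planar images, neither occurs unless it is already present in the data. Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, let $f\in\mathrm{BV}(\Omega)$ be scalar, and let the order $k$ and the positive weights be arbitrary. Then the solution of (1.1) satisfies

$$D^su=\theta\,D^sf\qquad\text{for a Borel function }\theta:\Omega\to[0,1]. \tag{1.3}$$

Behind this identity lies a quantitative statement. Let $S_t(u)=(|\nabla u|-t)_+\mathcal L^2+|D^su|$ be the variation of $u$ in excess of slope $t$. For every nonnegative $\phi\in\mathcal C_c^\infty(\Omega)$ and every $t>0$ we prove

$$\int\phi\,\mathrm dS_{2t}(u)\le\int\phi\,\mathrm dS_t(f)+C\,\mathrm{TV}(f)\sqrt{\frac{\lambda+\mathrm{TV}(f)}{t}}, \tag{1.4}$$

where $C$ depends only on $\Omega,\phi,k,\alpha$. It follows that $f\in W^{1,1}(\Omega)$ implies $u\in W^{1,1}(\Omega)$, and that $W^{1,p}_{\rm loc}$ is preserved for $1\le p<3/2$. These statements have local versions, in which $f$ need only be square integrable outside the region considered. They concern the steep parts of a staircase and make no assertion about flat zones.

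Let us compare this with earlier work. For $k=1$, the inclusion of the jump set of $u$ in that of $f$ was proved in [CCN] by comparing level sets. Local Lipschitz estimates were obtained in [Po]. Preservation of Sobolev regularity and a bound on the total mass of the singular part were established for convex domains in [ŁR].

For $k\ge2$ there is no coarea formula and no maximum principle; see [BIM] for the resulting difficulties. The one-dimensional second-order problem is analyzed in [PB]. In higher dimensions, Valkonen [V] proved jump set inclusion for (1.2) under three hypotheses on the solution: $u$ is locally bounded, $w$ has locally bounded variation, and $w$ has no tangential jump on the jump set of $u$. Chambolle and Łasica [CŁ] treated bounded solutions for a smoothed version of (1.2) and stated the exact case as open. The jump part of (1.3) answers that question in the plane. The main content of (1.3), however, is the Cantor part. The arguments of [V, CŁ] displace a discontinuity and exploit the gap between its two traces, and a Cantor part has no such gap.

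Our proof fixes the optimal vector field $w$. After normalization, $u$ then minimizes

$$J_{w,f}(u)=|Du-w|(\Omega)+\frac12\|u-f\|_2^2. \tag{1.5}$$

For smooth $w$ and $f$, the field $(\nabla u-w)^\perp$ flows along curves of curvature $u-f$. These are analogues of the transport rays of [EG, CFM] and of the characteristic curves of surfaces in the Heisenberg group [CHMY]. The decomposition into rays, and the study of differential equations along them, are taken from those theories. Along a ray, the density $m=|\nabla u-w|$ and the rate $\kappa$ at which neighboring rays converge satisfy

$$m'=\kappa m+\operatorname{curl}w,\qquad \kappa'\ge\kappa^2+m-|w|-|\nabla f|.$$

A steep slope that is absent from the data therefore makes the rays focus, and the flow has to be absorbed by $\operatorname{curl}w$ before they meet. A truncation of $\kappa$ turns this into an estimate that is *linear* in the derivatives of $w$, as is necessary when these derivatives are measures.

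There remains the obstacle that (1.2) controls $\mathcal Ew$ but not $\operatorname{curl}w$ [O]. Indeed, BV is not even dense in BD [LN]. We exchange the curl for the symmetrized derivative by adding twice the normal component of $w$ to $m$. This requires a pointwise majorant of $|w|$ in $W^{1,1}$, which we construct from the minimality of $w$.

The paper is organized as follows. Section 2 fixes notation and states the results that we quote. The majorant is constructed in section 3. Section 4 develops the ray decomposition and the basic estimate for smooth data. The main theorem and its consequences are proved in section 5, and section 6 concludes. Appendix A contains an interior Lipschitz estimate for smooth data.

## 2. Bounded variation and bounded deformation.

Throughout, $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain, and tensors carry the Euclidean (Frobenius) norm. We write $x^\perp=(-x_2,x_1)$ and $\operatorname{curl}\xi=\partial_1\xi_2-\partial_2\xi_1$, so that

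$$\operatorname{curl}\xi^\perp=\operatorname{div}\xi,\qquad \operatorname{div}\xi^\perp=-\operatorname{curl}\xi .$$

We fix a radial mollifier $\rho\ge0$ that is supported in $B_3(0)$ and positive on $\overline{B_2(0)}$, and set $\rho_r=r^{-2}\rho(\cdot/r)$. Standard facts on BV are taken from [AFP]. In particular, $\mathrm{BV}(\Omega)\subset L^2(\Omega)$ and $\mathrm{TV}(u)=|Du|(\Omega)$.

**Definition 2.1.** *For $U$ open, $u\in\mathrm{BV}_{\rm loc}(U)$, and $t>0$, the* variation in excess of slope $t$ *is the measure*

$$S_t(u)=(|\nabla u|-t)_+\,\mathcal L^2+|D^su| .$$

For nonnegative $\phi\in\mathcal C_c^\infty(U)$ one has

$$\int\phi\,\mathrm dS_t(u)=\sup\Big\{-\int u\operatorname{div}(\phi\xi)\,\mathrm dx-t\int\phi|\xi|\,\mathrm dx\ \Big|\ \xi\in\mathcal C_c^\infty(U,\mathbb R^2),\ |\xi|\le1\Big\},$$

so this quantity is lower semicontinuous under convergence in $L^1_{\rm loc}$. Since $|Du|\le S_t(u)+t\mathcal L^2$, we also have

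$$(|\nabla(\rho_r*u)|-t)_+\le\rho_r*S_t(u) \tag{2.1}$$

at distance greater than $3r$ from $\partial U$.

The space $\mathrm{BD}(\Omega,\mathrm{Sym}^l)$ consists of the integrable symmetric $l$-tensor fields $w$ for which $\mathcal Ew$ is a finite measure. Its norm is $\|w\|_{\rm BD}=\|w\|_1+|\mathcal Ew|(\Omega)$. For $l=0$ it is $\mathrm{BV}(\Omega)$, and for $l=1$ we write $\mathrm{BD}(\Omega)$. These spaces embed continuously into $L^2$. For $l=1$ we have the Poincaré–Korn inequality

$$\min_{\pi}\int_{B_r(x)}|w-\pi|\,\mathrm dy\le Cr\,|\mathcal Ew|(B_r(x)), \tag{2.2}$$

where $\pi$ ranges over the rigid fields, that is, the affine fields with skew-symmetric gradient; see [B].

**Proposition 2.2** ([BH1, BH2]). *Let $k\ge1$ and $\alpha_0,\dots,\alpha_{k-1}>0$. A function $u\in L^1(\Omega)$ has finite $\mathrm{TGV}^k_\alpha$ if and only if $u\in\mathrm{BV}(\Omega)$. In that case*

$$\mathrm{TGV}^k_\alpha(u)=\min\Big\{\sum_{l=1}^k\alpha_{k-l}|\mathcal Ew_{l-1}-w_l|(\Omega)\ \Big|\ w_l\in\mathrm{BD}(\Omega,\mathrm{Sym}^l),\ w_0=u,\ w_k=0\Big\}, \tag{2.3}$$

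*and every minimizing tuple satisfies*

$$\sum_{l=0}^{k-1}\|w_l\|_{\rm BD}\le C(\Omega,k,\alpha)\big(\|u\|_1+\mathrm{TGV}^k_\alpha(u)\big). \tag{2.4}$$

Estimate (2.4) is the norm equivalence proved there for tensor fields, applied to $w_0,w_1,\dots$ in turn.

**Lemma 2.3.** *Let $w\in\mathrm{BD}(\Omega,\mathrm{Sym}^l)$ and $\Omega'\subset\subset\Omega$. For $|h|$ small, depending only on $\Omega'$ and $\Omega$,*

$$\|w(\cdot+h)-w\|_{L^1(\Omega')}\le C|h|^{1/2}\|w\|_{\rm BD}.$$

*Proof.* After multiplication by a cutoff function, $w$ has compact support. The symbol of $\mathcal E$ is injective, because it multiplies a homogeneous polynomial by a nonzero linear form. It therefore has a smooth left inverse that is homogeneous of degree $-1$. Hence $w=\Gamma*\mathcal Ew$, where $\Gamma$ is smooth away from the origin and homogeneous of degree $-1$. On bounded sets, the $L^1$ norm of $\Gamma(\cdot+h)-\Gamma$ is $O(|h|\log(1/|h|))$. ∎

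Finally, we need Smirnov's decomposition theorem.

**Proposition 2.4** ([Sm, Theorems A and C]; see also [PS]). *Let $\sigma\in L^1(\mathbb R^2,\mathbb R^2)$ have compact support, and let $\operatorname{div}\sigma\in L^1(\mathbb R^2)$. There is a finite measure $\eta$ on the set of unit-speed Lipschitz curves $\gamma:[0,L_\gamma]\to\mathbb R^2$, $L_\gamma>0$, such that*

$$\int\xi\cdot\sigma\,\mathrm dx=\int\!\!\int_0^{L_\gamma}\xi(\gamma)\cdot\dot\gamma\,\mathrm ds\,\mathrm d\eta,\qquad \int h|\sigma|\,\mathrm dx=\int\!\!\int_0^{L_\gamma}h(\gamma)\,\mathrm ds\,\mathrm d\eta \tag{2.5}$$

*for all bounded Borel $\xi$ and $h$.*

Testing with gradients identifies $\operatorname{div}\sigma$ with the difference of the two endpoint distributions. Thus, for every bounded Borel function $h$,

$$\int\big(h(\gamma(L_\gamma))-h(\gamma(0))\big)\,\mathrm d\eta=-\int h\operatorname{div}\sigma\,\mathrm dx. \tag{2.6}$$

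## 3. A Sobolev majorant for the optimal vector field.

Let $k\ge2$ and take a minimizing tuple in (2.3). Varying only $w_1$ shows that $w=w_1$ and $b=w_2$ satisfy

$$|\mathcal Ew-b|(\Omega)\le|\mathcal E\tilde w-b|(\Omega)+\beta\|\tilde w-w\|_1\qquad\text{for all }\tilde w\in\mathrm{BD}(\Omega), \tag{3.1}$$

with $\beta=\alpha_{k-1}/\alpha_{k-2}$. This forces the direction of the measure $\mathcal Ew-b$ to be nearly constant on most small discs. On such a disc, $w$ can be estimated by a kernel whose pairing with that direction has a sign. Averaging the radial component of $w$, as we do below, is a classical device in BD; see [ACD].

**Proposition 3.1.** *Let $w\in\mathrm{BD}(\Omega)$ and $b\in\mathrm{BD}(\Omega,\mathrm{Sym}^2)$ satisfy* (3.1), *and let $\Omega'\subset\subset\Omega$. There is a nonnegative $\Lambda\in W^{1,1}(\mathbb R^2)$ with*

$$|w|\le\Lambda\ \text{ a.e. in }\Omega',\qquad \|\Lambda\|_{W^{1,1}}\le C(\Omega,\Omega',\beta)\big(\|w\|_{\rm BD}+\|b\|_{\rm BD}\big).$$

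*Proof.* It suffices to construct $\Lambda$ in $W^{1,1}(\Omega')$, since we may enlarge $\Omega'$ and then multiply by a cutoff function. Set $N=\|w\|_{\rm BD}+\|b\|_{\rm BD}$ and write

$$\mu=\mathcal Ew-b\,\mathcal L^2=v|\mu|,\qquad |v|=1 .$$

Choose $\Omega'\subset\subset\Omega''\subset\subset\Omega$ and $\chi\in\mathcal C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $\Omega''$. All radii below are at most $r_0$, a small number determined by these choices.

*Step 1: oscillation of the direction.* For $\tilde w=w+\chi(\rho_r*w-w)$ we have, with $\odot$ the symmetrized product,

$$\mathcal E\tilde w-b=(1-\chi)\mu+\chi\,\rho_r*\mu+\chi(\rho_r*b-b)+\nabla\chi\odot(\rho_r*w-w).$$

By (3.1) and Lemma 2.3,

$$\int\chi\,\mathrm d|\mu|\le\int\chi|\rho_r*\mu|\,\mathrm dx+CNr^{1/2}.$$

Moreover, $\int\chi\,\rho_r*|\mu|\,\mathrm dx\le\int\chi\,\mathrm d|\mu|+CNr$. The nonnegative function $E_r=\rho_r*|\mu|-|\rho_r*\mu|$ thus has integral at most $CNr^{1/2}$ over $\Omega''$. By the Cauchy–Schwarz inequality,

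$$h_r=\big(E_r\,\rho_r*|\mu|\big)^{1/2}\qquad\text{satisfies}\qquad\|h_r\|_{L^1(\Omega'')}\le CNr^{1/4}. \tag{3.2}$$

For $x\in\Omega'$ define

$$\omega(x,r)=\min_{V}\int_{B_r(x)}|v-V|\,\mathrm d|\mu|,$$

where $V$ ranges over the symmetric matrices of norm one. Given $y\in B_r(x)$, choose such a $V$ with $V\cdot(\rho_r*\mu)(y)=|\rho_r*\mu|(y)$. Then

$$\int\rho_r(y-\cdot)\,|v-V|^2\,\mathrm d|\mu|=2E_r(y).$$

Since $\rho_r(y-\cdot)\ge cr^{-2}$ on $B_r(x)$, it follows that $\omega(x,r)\le Cr^2h_r(y)$. Averaging over $y$ gives

$$r^{-1}\omega(x,r)\le Cr\,(\rho_{r/3}*h_r)(x). \tag{3.3}$$

*Step 2: kernels with a sign.* Fix a unit vector $\xi$. For symmetric $V$ with $|V|=1$, the matrix

$$G_V=\int_{\mathbb S^1}V(e,e)^2\,e\otimes e\,\mathrm de$$

is positive definite. Put $c_0=\max_V|G_V^{-1}|$ and

$$A_V(e)=V(e,e)\big(c_0+V(e,e)\,e\cdot G_V^{-1}\xi\big).$$

These functions are uniformly bounded and uniformly Lipschitz in $V$. Since $V(e,e)$ is even in $e$ and bounded by one in modulus,

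$$\int_{\mathbb S^1}A_V(e)\,e\,\mathrm de=\xi,\qquad A_V(e)\,V(e,e)\ge0. \tag{3.4}$$

Let $x\in\Omega'$ be a Lebesgue point of $w$, and let $\zeta\in\mathcal C_c^\infty(]\frac12,1[)$ be nonnegative with integral one. Define

$$I(r,V)=\int_{\mathbb S^1}\int\zeta(s)A_V(e)\,w(x+rse)\cdot e\,\mathrm ds\,\mathrm de .$$

This is the integral of $w$ against a kernel that is supported in $B_r(x)$ and bounded by $Cr^{-2}$. If $w$ is replaced by a rigid field $\pi$, the value is $\pi(x)\cdot\xi$, whatever $r$ and $V$ are. Hence $I(r,V)\to w(x)\cdot\xi$ as $r\to0$, uniformly in $V$. By (2.2), it also follows that

$$\begin{aligned}|I(r,V)-I(r,V')|&\le\frac Cr|V-V'|\,|\mathcal Ew|(B_r(x))\\&\le\frac Cr\Big(\int_{B_r(x)}\big(|v-V|+|v-V'|\big)\,\mathrm d|\mu|+\int_{B_r(x)}|b|\,\mathrm dy\Big).\end{aligned} \tag{3.5}$$

Next, let $K(s)=\int_s^{2s}\zeta$. This function takes values in $[0,1]$ and is supported in $]\frac14,1[$. With $e=(y-x)/|y-x|$,

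$$I(r,V)-I(r/2,V)=\int\frac{K(|y-x|/r)}{|y-x|}\,A_V(e)\,(e\otimes e)\cdot\mathrm d\mathcal Ew(y).$$

For smooth $w$ this follows by differentiating $w(x+se)\cdot e$ in $s$, and the general case follows by mollification. Insert $\mathcal Ew=V|\mu|+(v-V)|\mu|+b\,\mathcal L^2$. The contribution of the first term is nonnegative by (3.4), so

$$I(r/2,V)-I(r,V)\le\frac Cr\Big(\int_{B_r(x)}|v-V|\,\mathrm d|\mu|+\int_{B_r(x)}|b|\,\mathrm dy\Big). \tag{3.6}$$

*Step 3: summation.* Let $r_j=2^{-j}r_0$, and let $V_j$ attain $\omega(x,r_j)$. Combining (3.5), (3.6), and $\omega(x,r_{j+1})\le\omega(x,r_j)$ gives

$$I(r_{j+1},V_{j+1})-I(r_j,V_j)\le\frac C{r_j}\Big(\omega(x,r_j)+\int_{B_{r_j}(x)}|b|\,\mathrm dy\Big).$$

Sum over $j$, use (3.3), and take the supremum over $\xi$. This yields

$$|w(x)|\le\Lambda(x):=CN+C\sum_{j\ge0}r_j\big(\rho_{r_j/3}*h_{r_j}+\rho_{r_j}*|b|\big)(x).$$

By (3.2), the $W^{1,1}(\Omega')$ norm of $r\,\rho_{r/3}*h_r$ is at most $CNr^{1/4}$. By Lemma 2.3 and $\int\nabla\rho_r=0$, that of $r\,\rho_r*|b|$ is at most $CNr^{1/2}$. The series therefore converges in $W^{1,1}(\Omega')$ with the asserted bound. ∎

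## 4. The first-order problem with smooth data.

For $w\in L^1(\Omega,\mathbb R^2)$ and $f\in L^2(\Omega)$, the functional (1.5) has a unique minimizer $u\in\mathrm{BV}(\Omega)$. By strong convexity,

$$J_{w,f}(\tilde u)-J_{w,f}(u)\ge\frac12\|\tilde u-u\|_2^2\qquad\text{for all }\tilde u\in\mathrm{BV}(\Omega). \tag{4.1}$$

In this section $w$ and $f$ are smooth on $\overline\Omega$. The following statement is proved in Appendix A.

**Proposition 4.1.** *The minimizer $u$ is locally Lipschitz, and there is $z\in L^\infty(\Omega,\mathbb R^2)$ with*

$$|z|\le1,\qquad\operatorname{div}z=u-f,\qquad z\cdot(\nabla u-w)=|\nabla u-w| .$$

We use the notation

$$g=u-f,\qquad m=|\nabla u-w|,\qquad P=\{m>0\},$$

and on $P$ we set $\nu=(\nabla u-w)/m$ and $\tau=\nu^\perp$. Then $z=\nu$ a.e. on $P$.

### 4.1. Rays.

Fix an open disc $B\subset\subset\Omega$ so small that $\operatorname{diam}(B)\sup_B|g|\le1/10$. Extend $g|_B$ to a compactly supported Lipschitz function on $\mathbb R^2$. Its logarithmic potential provides a field $a\in\mathcal C^1(\mathbb R^2,\mathbb R^2)$ with $\operatorname{curl}a=g$. Since $\operatorname{curl}z^\perp=g$, there is a Lipschitz function $\psi$ on $B$ with

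$$z^\perp=\nabla\psi+a .$$

By mollification and $|z|\le1$, every Lipschitz curve $\gamma:[s_0,s_1]\to B$ satisfies

$$\psi(\gamma(s_1))-\psi(\gamma(s_0))+\int_{s_0}^{s_1}a(\gamma)\cdot\dot\gamma\,\mathrm ds\le\operatorname{length}(\gamma). \tag{4.2}$$

A unit-speed curve in $B$, defined on a nondegenerate interval, is called *calibrated* if equality holds in (4.2) on all compact subintervals. Such a curve minimizes $\int(|\dot\gamma|-a(\gamma)\cdot\dot\gamma)\,\mathrm ds$ under compactly supported variations. It is therefore a $\mathcal C^2$ solution of

$$\ddot\gamma=g(\gamma)\,\dot\gamma^\perp. \tag{4.3}$$

By uniqueness for (4.3), it has a unique maximal calibrated extension, which we call a *ray*. We do not distinguish rays that differ by a shift of the parameter. Points corresponding to the interior of the parameter interval are *inner points*, and $T$ denotes the set of all inner points.

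The concatenation of two calibrated curves is calibrated and hence $\mathcal C^1$. It follows that *a calibrated curve which contains an inner point of a ray is part of that ray*. Furthermore, by the smallness of $B$, every ray has length less than $2\operatorname{diam}B$, and its tangent turns by at most $1/5$.

**Lemma 4.2.** *There are countably many maps $X_i:\mathbb R^2\to\mathbb R^2$, Borel sets $Y_i\subset\mathbb R$, and Borel functions $s_i^-<0<s_i^+$ on $Y_i$ with the following properties:*

1. *The maps $X_i$ and $\partial_sX_i$ are locally Lipschitz, and each $X_i(y,\cdot)$ is a unit-speed solution of* (4.3).
2. *The rays correspond bijectively to the pairs $(i,y)$ with $y\in Y_i$. The ray belonging to $(i,y)$ is the restriction of $X_i(y,\cdot)$ to an interval with endpoints $s_i^\pm(y)$.*
3. *The map $X_i$ is injective on $Q_i=\{(y,s)\mid y\in Y_i,\ s_i^-(y)<s<s_i^+(y)\}$, and the sets $X_i(Q_i)$ form a Borel partition of $T$.*
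4. *The endpoints of rays form a Lebesgue null set.*

*Proof.* Fix $e\in\{\pm e_1,\pm e_2\}$, $c\in\mathbb Q$, and $n\in\mathbb N$. Let $Y$ be the set of $y$ for which there is a calibrated curve $\gamma:[-\frac1n,\frac1n]\to B$, at distance at least $1/n$ from $\partial B$, with

$$\gamma(0)=ce+ye^\perp,\qquad\dot\gamma(0)\cdot e\ge2/3 .$$

This set is compact. Along the entire ray containing $\gamma$ we have $\dot\gamma\cdot e>2/5$. The ray is thus injective and meets the line $x\cdot e=c$ only once. Every ray arises in this way for some triple $(e,c,n)$.

We claim that $\dot\gamma(0)$ is a Lipschitz function of $y\in Y$. The curves belonging to $y_1<y_2$ are disjoint graphs $h_1<h_2$ over $[c-\frac1{3n},c+\frac1{3n}]$. Their slopes are bounded, and they solve $h''=g\,(1+h'^2)^{3/2}$. Hence $d=h_2-h_1$ satisfies $|d''|\le C(|d|+|d'|)$. By Gronwall's inequality and Taylor's formula at $c\pm\varepsilon$,

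$$0\le d(c)-\varepsilon|d'(c)|+C\varepsilon^2\big(d(c)+|d'(c)|\big)\qquad\text{for }0<\varepsilon\le\tfrac1{3n}.$$

A small fixed $\varepsilon$ gives $|d'(c)|\le C_nd(c)$, which proves the claim.

Extend the angle of $\dot\gamma(0)$ to a Lipschitz function of $y\in\mathbb R$. Let $X(y,\cdot)$ be the solution of (4.3) on $\mathbb R$ that starts at $ce+ye^\perp$ in this direction. Statement 1 follows from Lipschitz dependence on initial data. The endpoints $s^\pm(y)$ are Borel functions, because for fixed $s$ it is a Borel condition on $y$ that $X(y,\cdot)$ stays in $B$ and is calibrated between $0$ and $s$. Distinct rays have no common inner point, so $X$ is injective on the corresponding set $Q$. In particular, $X(Q)$ is Borel.

Now enumerate the triples, and discard from each set $Y$ the rays that occurred earlier. This gives statements 2 and 3. The endpoints of rays lie in the images of the graphs of $s_i^\pm$ under the locally Lipschitz maps $X_i$, which gives statement 4. ∎

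### 4.2. Differential equations along rays.

Let $\chi\in\mathcal C_c^\infty(B)$ satisfy $0\le\chi\le1$ and $\chi=1$ on an open set $O$. Functions on $B$ will be identified with their compositions with $X_i$, and a prime denotes $\partial_s$. By the area formula, the preimage of a null set is negligible in $\{\det\nabla X_i\ne0\}$. Functions defined a.e. can therefore be composed with $X_i$ on that set.

**Lemma 4.3.** *Almost every point of $P\cap O$ belongs to $T$, and $\tau$ is approximately differentiable a.e. on $P\cap O$. Let $\kappa$ be the negative of its approximate divergence, and let $\delta=\det\nabla X_i$. For every $i$ and a.e. $y\in Y_i$, the following statements hold after modification on a null set of parameters $s$:*

1. *The function $M=1_{Q_i}\chi m|\delta|$ is Lipschitz on $\mathbb R$.*
2. *On the open set $I_y=\{s\mid M(s)>0,\ X_i(y,s)\in O\}$ we have $\tau=\partial_sX_i$ and $\delta\ne0$. The functions $\delta,m,\kappa$ are locally Lipschitz there, and*

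$$\nu'=g\tau,\qquad\delta'=-\kappa\delta,\qquad m'=\kappa m+\operatorname{curl}w,\qquad\kappa'=\kappa^2+g^2+\nu\cdot\nabla g. \tag{4.4}$$

*Proof.* The field $\sigma=\chi(\nabla u-w)^\perp$ is bounded and has bounded divergence. In $O$, this divergence equals $\operatorname{curl}w$. Let $\eta$ be the measure from Proposition 2.4. Almost all of its curves lie in $\operatorname{supp}\chi$. Since $\sigma\cdot(\nabla\psi+a)=|\sigma|$, identities (2.5) and (2.6) give

$$\int\Big(L_\gamma-\psi(\gamma(L_\gamma))+\psi(\gamma(0))-\int_0^{L_\gamma}a(\gamma)\cdot\dot\gamma\,\mathrm ds\Big)\mathrm d\eta=0 .$$

By (4.2), $\eta$-a.e. curve is calibrated. Then (2.5) shows that $|\sigma|$ is concentrated on $T$ and that $\sigma/|\sigma|=\tau$ is the tangent of the ray through the point.

Let $Z_-$ and $Z_+$ be the sets of points of $B\setminus T$ at which a calibrated curve starts and ends, respectively. They are Borel, since the starting points and the final points of calibrated curves each form a $\sigma$-compact set. They are disjoint, since concatenation would otherwise produce an inner point, and they are null by Lemma 4.2. Taking $h=1_{Z_\pm}$ in (2.6) shows that $\eta$-a.e. curve starts and ends in $T$. Such a curve lies entirely in the inner part of one ray.

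Fix $i$ and omit it from the notation. For $\zeta\in\mathcal C_c^\infty(\mathbb R^2)$, set $h=\zeta\circ X^{-1}$ on $X(Q)$ and $h=0$ elsewhere. This function is $\mathcal C^1$ along $\eta$-a.e. curve. By (2.5), (2.6), and the area formula,

$$\int_Q\big(|\sigma|\,\partial_s\zeta+\zeta\operatorname{div}\sigma\big)|\delta|\,\mathrm dy\,\mathrm ds=0 .$$

In other words,

$$\partial_sM=1_Q|\delta|\operatorname{div}\sigma\qquad\text{in }\mathcal D'(\mathbb R^2), \tag{4.5}$$

which proves statement 1.

On the whole parameter plane, write $\tau=\partial_sX=\nu^\perp$ and $\nu=(\cos\vartheta,\sin\vartheta)$, with $\vartheta$ locally Lipschitz. Equation (4.3) reads $\vartheta'=g$, so $\nu'=g\tau$ and $\tau'=-g\nu$. Differentiating in $y$ in the sense of distributions gives

$$(\partial_yX)'=-\nu\,\partial_y\vartheta,\qquad(\partial_y\vartheta)'=\partial_y(g\circ X).$$

The right-hand sides are locally bounded. For a.e. $y$, the functions $\partial_yX$ and $\partial_y\vartheta$ therefore have representatives that are locally Lipschitz in $s$. Decomposing $\partial_yX=\delta\nu+\varsigma\tau$, we obtain

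$$\delta'=-\partial_y\vartheta+g\varsigma,\qquad\varsigma'=-g\delta,\qquad\delta''=-\partial_y(g\circ X)+\varsigma\,\partial_s(g\circ X)-g^2\delta .$$

Thus $\delta(y,\cdot)\in W^{2,\infty}_{\rm loc}$. The chain rule for $g\circ X$ holds a.e. where $\delta\ne0$, and there

$$\delta''=-(\nu\cdot\nabla g+g^2)\,\delta. \tag{4.6}$$

Up to a null set, $Q\cap\{\delta\ne0\}$ is a countable union of sets on which $X$ is bi-Lipschitz [F, 3.2.2]. On the image of each of them, $\partial_sX\circ X^{-1}$ is Lipschitz. Hence $\tau$ is approximately differentiable a.e. on $P\cap O$, and

$$-\kappa=\operatorname{tr}\big(\nabla\partial_sX\,(\nabla X)^{-1}\big)=\delta'/\delta .$$

Finally, $M\le C|\delta|$ shows that $\delta\ne0$ on $I_y$. There $m=M/|\delta|$, and the last two equations in (4.4) follow from (4.5) and (4.6). ∎

Note that $\kappa$ is defined a.e. on $P$ independently of the choice of $B$, $\chi$, and the maps $X_i$.

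### 4.3. An estimate for steep slopes.

**Proposition 4.4.** *Let $U\subset\Omega$ be open, and let $\Lambda\in\mathcal C^\infty(U)$ satisfy $\Lambda\ge|w|$. For all $t>0$ and all nonnegative $\phi\in\mathcal C_c^\infty(U)$,*

$$\begin{aligned}\int\phi\,(|\nabla u|-t-5\Lambda)_+\,\mathrm dx\le{}&\int\phi\,(|\nabla f|-t)_+\,\mathrm dx\\&+\frac1{\sqrt t}\int\Big(2\phi\big(|\mathcal Ew|+|\nabla\Lambda|+|g||w|\big)+|\nabla\phi|\,m\Big)\mathrm dx .\end{aligned} \tag{4.7}$$

*Proof.* On $P\cap U$ define

$$q=m+2w\cdot\nu-2\Lambda-t,\qquad\Phi=\operatorname{sgn}(\kappa)\min\Big\{|\kappa|,\frac{q_+}{\sqrt t}\Big\},$$

$$R=2\,\mathcal Ew(\nu,\tau)+2g\,w\cdot\tau-2\tau\cdot\nabla\Lambda .$$

Since $\Lambda\ge|w|$,

$$m-q\ge t,\qquad m+w\cdot\nu\ge q+t,\qquad|\Phi|\le\frac m{\sqrt t}. \tag{4.8}$$

Suppose first that $\phi$ is supported in a disc $B\subset\subset U$ as in section 4.1, and choose $O\supset\operatorname{supp}\phi$. We have

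$$\operatorname{curl}w=\tau\cdot\partial_\nu w-\nu\cdot\partial_\tau w,\qquad(w\cdot\nu)'=\nu\cdot\partial_\tau w+g\,w\cdot\tau .$$

In the derivative of $m+2w\cdot\nu$, the first derivatives of $w$ thus combine to $2\,\mathcal Ew(\nu,\tau)$. By (4.4),

$$q'=\kappa m+R\qquad\text{a.e. on }I_y. \tag{4.9}$$

The function $\Phi$ is locally Lipschitz on $I_y$. We claim that, a.e. on $I_y$,

$$\Phi'-\kappa\Phi\ge\Upsilon:=q_+-(|\nabla f|-t)_+-\frac{|R|}{\sqrt t}. \tag{4.10}$$

There are three cases.

Where $q\le0$, both $\Phi$ and $\Phi'$ vanish a.e., and $\Upsilon\le0$.

Where $q>0$ and $\sqrt t\,|\kappa|\le q$, we have $\Phi=\kappa$. By (4.4) and (4.8),

$$\Phi'-\kappa\Phi=g^2+m+w\cdot\nu-\nu\cdot\nabla f\ge q+t-|\nabla f| .$$

Where $0<q<\sqrt t\,|\kappa|$, we have $\Phi=\operatorname{sgn}(\kappa)\,q/\sqrt t$. By (4.9) and (4.8),

$$\Phi'-\kappa\Phi=\frac{|\kappa|(m-q)+\operatorname{sgn}(\kappa)R}{\sqrt t}\ge\sqrt t\,|\kappa|-\frac{|R|}{\sqrt t}\ge q-\frac{|R|}{\sqrt t}.$$

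This proves (4.10). Since $|\delta|'=-\kappa|\delta|$, it follows that

$$\big(\phi\,\Phi\,|\delta|\big)'\ge\big(\Phi\,\tau\cdot\nabla\phi+\phi\Upsilon\big)|\delta| .$$

The right-hand side is bounded on $I_y$. The function $\phi\Phi|\delta|$ is bounded in modulus by $\phi M/\sqrt t$, so it tends to zero at both ends of every component of $I_y$. Integrate over these components and over $y$, apply the area formula, and sum over $i$. The result is

$$\int_P\big(\Phi\,\tau\cdot\nabla\phi+\phi\Upsilon\big)\,\mathrm dx\le0. \tag{4.11}$$

This inequality is linear in $\phi$, and its coefficients do not depend on $B$. By a partition of unity, it holds for all nonnegative $\phi\in\mathcal C_c^\infty(U)$. On $P$ we have $q\ge|\nabla u|-t-5\Lambda$, while outside $P$ we have $|\nabla u|=|w|\le\Lambda$. Hence (4.11) and (4.8) imply (4.7). ∎

## 5. The singular part of the solution.

### 5.1. The main estimate.

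The Lipschitz constants used in section 4 do not appear in (4.7). We can therefore pass to nonsmooth $w$ and $f$.

**Proposition 5.1.** *Let $w\in\mathrm{BD}(\Omega)$ and $f\in L^2(\Omega)$, and let $u$ minimize $J_{w,f}$. Let $U\subset\Omega$ be open with $f\in\mathrm{BV}_{\rm loc}(U)$, and suppose that $|w|\le\Lambda$ a.e. in $U$ for a nonnegative $\Lambda\in\mathrm{BV}(\mathbb R^2)$. Then, for all $t>0$ and all nonnegative $\phi\in\mathcal C_c^\infty(U)$,*

$$\int\phi\,\mathrm dS_{2t}(u)\le\int\phi\,\mathrm dS_t(f)+\frac{C\|\phi\|_{\mathcal C^1}A}{\sqrt t},$$

*where $C$ is an absolute constant and*

$$A=|Du-w|(\Omega)+|\mathcal Ew|(\Omega)+\|u-f\|_2\|w\|_2+\|\Lambda\|_{\rm BV}+\|\Lambda\|_{\rm BV}^{3/2}.$$

*Proof.* Extend $w$ and $f$ by zero, and let $w^r,f^r,\Lambda^r$ be the convolutions with $\rho_r$. Let $u^r$ minimize $J_{w^r,f^r}$. The functions $u^r$ are bounded in $L^2(\Omega)$, and $J_{w^r,f^r}-J_{w,f}\to0$ uniformly on $L^2$-bounded subsets of $\mathrm{BV}(\Omega)$. Thus the minimal values converge, and (4.1) gives

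$$u^r\to u\ \text{ in }L^2(\Omega),\qquad\int_\Omega|\nabla u^r-w^r|\,\mathrm dx\to|Du-w|(\Omega).$$

For small $r$ we have $|w^r|\le\Lambda^r$ near $\operatorname{supp}\phi$, so Proposition 4.4 applies. Furthermore,

$$(|\nabla u^r|-2t)_+\le(|\nabla u^r|-t-5\Lambda^r)_++\frac{(5\Lambda^r)^{3/2}}{\sqrt t},$$

and $\|\Lambda^r\|_{3/2}\le C\|\Lambda\|_{\rm BV}$ by the Sobolev embedding. The integrals of $|\mathcal Ew^r|$ and $|\nabla\Lambda^r|$ over $\operatorname{supp}\phi$ are at most $|\mathcal Ew|(\Omega)$ and $\|\Lambda\|_{\rm BV}$, respectively. Now let $r\to0$, using lower semicontinuity for $u^r$ and (2.1) for $f^r$. ∎

**Theorem 5.2.** *Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, let $k\ge1$, and let $\lambda,\alpha_0,\dots,\alpha_{k-1}>0$. Let $f\in L^2(\Omega)$ belong to $\mathrm{BV}_{\rm loc}(U)$ for an open set $U\subset\Omega$. The solution $u$ of* (1.1) *has the following properties:*

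1. *For every nonnegative $\phi\in\mathcal C_c^\infty(U)$ there is a constant $C_*$ such that*

$$\int\phi\,\mathrm dS_{2t}(u)\le\int\phi\,\mathrm dS_t(f)+\frac{C_*}{\sqrt t}\qquad\text{for all }t>0. \tag{5.1}$$

2. *If $f\in\mathrm{BV}(\Omega)$, one can take $C_*=C(\Omega,\phi,k,\alpha)\,\mathrm{TV}(f)\sqrt{\lambda+\mathrm{TV}(f)}$.*
3. *There is a Borel function $\theta:U\to[0,1]$ such that $D^su=\theta D^sf$ in $U$.*

*Proof.* Dividing $u,f,t$ by $\lambda\alpha_{k-1}$ and $\alpha$ by $\alpha_{k-1}$, we may assume for statements 1 and 2 that $\lambda=\alpha_{k-1}=1$. Take a minimizing tuple for $u$ in (2.3) and put $w=w_1$. Only the first term of (2.3) involves $u$, so $u$ minimizes $J_{w,f}$.

Let $\bar f$ be the mean of $f$, and set $N=\|f-\bar f\|_2+\mathrm{TGV}^k_\alpha(u)$. The map $f\mapsto u$ is nonexpansive in $L^2$ and fixes constants, so $\|u-\bar f\|_2\le\|f-\bar f\|_2$. Applying (2.4) to $u-\bar f$ gives $\|w_l\|_{\rm BD}\le CN$ for $l\ge1$.

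For $k\ge2$, Proposition 3.1 provides a majorant $\Lambda$ of $|w|$ near $\operatorname{supp}\phi$ with $\|\Lambda\|_{\rm BV}\le CN$. For $k=1$ we have $w=0$ and take $\Lambda=0$. Proposition 5.1 now yields (5.1) with

$$C_*=CN\big(1+\sqrt N+\|u-f\|_2\big).$$

If $f\in\mathrm{BV}(\Omega)$, comparing $u$ with $f$ in (1.1) gives

$$\mathrm{TGV}^k_\alpha(u)+\frac12\|u-f\|_2^2\le\mathrm{TGV}^k_\alpha(f)\le\mathrm{TV}(f).$$

Together with the Sobolev–Poincaré inequality, this shows $N\le C\,\mathrm{TV}(f)$ and $C_*\le C\,\mathrm{TV}(f)\sqrt{1+\mathrm{TV}(f)}$. Undoing the scaling proves statement 2.

Letting $t\to\infty$ in (5.1), we obtain

$$|D^su|\le|D^sf|\qquad\text{in }U. \tag{5.2}$$

Write $D^sf=n|D^sf|$ with $|n|=1$, and $D^su=n_*|D^sf|$. The optimality condition for (1.1) is $f-u\in\lambda\,\partial\mathrm{TGV}^k_\alpha(u)$. It shows that, for every $\varepsilon>0$, the function $u$ also solves (1.1) with data $u+\varepsilon(f-u)$ and parameter $\varepsilon\lambda$. Applying (5.2) to these problems gives

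$$|n_*|\le|n_*+\varepsilon(n-n_*)|\qquad|D^sf|\text{-a.e.}$$

As $\varepsilon\to0$ along a sequence, we find $n_*\cdot(n-n_*)\ge0$. By Alberti's theorem [Al], the polar of the singular part of the derivative of the map $(u,f)$ has rank one. Hence $n_*=\theta n$ for a scalar Borel function $\theta$, and the inequality becomes $\theta(1-\theta)\ge0$. ∎

### 5.2. Consequences.

**Corollary 5.3.** *In the setting of Theorem* 5.2 *the following statements hold:*

1. *In $U$ we have $D^ju=\theta D^jf$ and $D^cu=\theta D^cf$. In particular, the jump sets satisfy $\mathcal H^1(U\cap J_u\setminus J_f)=0$.*
2. *If $f\in\mathrm{SBV}(\Omega)$, then $u\in\mathrm{SBV}(\Omega)$. If $f\in W^{1,1}(\Omega)$, then $u\in W^{1,1}(\Omega)$.*
3. *If $f\in W^{1,p}_{\rm loc}(U)$ with $1\le p<3/2$, then $u\in W^{1,p}_{\rm loc}(U)$.*
4. *If $f\in W^{1,1}(\Omega)$ and $\alpha$ is fixed, the gradients of the solutions for $0<\lambda\le1$ are equi-integrable on every compact subset of $\Omega$.*

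*Proof.* Jump parts are concentrated on sets of $\sigma$-finite $\mathcal H^1$ measure, whereas Cantor parts vanish on such sets. This gives statement 1. Statement 2 and the case $p=1$ of statement 3 follow because $u\in\mathrm{BV}(\Omega)$.

For $1<p<3/2$, multiply (5.1) by $t^{p-2}$ and integrate over $t\ge1$. The remainder is integrable, and

$$\int_1^\infty t^{p-2}(x-t)_+\,\mathrm dt\le C_px^p\quad(x\ge0),\qquad\int_1^\infty t^{p-2}(x-2t)_+\,\mathrm dt\ge c_px^p\quad(x\ge8).$$

This proves statement 3. Statement 4 follows from (5.1), since $C_*$ is bounded for $\lambda\le1$. ∎

The conclusion on the singular part is not tied to the quadratic fidelity term.

**Corollary 5.4.** *Let $f\in\mathrm{BV}(\Omega)$, and let $\Psi\in\mathcal C^2(\mathbb R)$ have a positive and bounded second derivative. Every minimizer $u\in L^2(\Omega)$ of*

$$\int_\Omega\Psi(u-f)\,\mathrm dx+\mathrm{TGV}^k_\alpha(u)$$

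*satisfies $D^su=\theta D^sf$ for a Borel function $\theta:\Omega\to[0,1]$.*

*Proof.* We have $\xi=-\Psi'(u-f)\in\partial\mathrm{TGV}^k_\alpha(u)$. By the chain rule in BV, $\xi\in\mathrm{BV}(\Omega)$ and $D^s\xi=c\,(D^sf-D^su)$ for a positive bounded Borel function $c$. Since $u$ solves (1.1) with $\lambda=1$ and data $u+\xi$, Theorem 5.2 gives $D^su=\theta_0(D^su+D^s\xi)$ with $0\le\theta_0\le1$. The assertion follows with $\theta=\theta_0c/(1-\theta_0+\theta_0c)$. ∎

*Remark* 5.5. If $w\in\mathrm{BV}(\Omega,\mathbb R^2)$, Proposition 5.1 applies directly with $\Lambda=|w|1_\Omega$. Statements 1 and 3 of Theorem 5.2 therefore also hold for the nonsymmetric version of (1.2), in which $\mathcal Ew$ is replaced by $Dw$, and for the infimal convolution of [CL]. Section 3 is needed only because the derivative is symmetrized.

## 6. Conclusions.

For scalar planar images, denoising with total generalized variation of any order can only attenuate the singular part of the derivative of the data. It cannot displace that part, reverse it, or add to it. Estimate (5.1) extends this to slopes that are large but finite.

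Two questions remain open. We do not know whether the range $p<3/2$ in Corollary 5.3 is optimal, since the proof uses the minimality of $w$ only to obtain a majorant. We also do not know whether (1.3) holds for $k\ge2$ in dimension three and higher. The decomposition into curves in section 4 is specific to the plane.

## Appendix A. Proof of Proposition 4.1.

We use Bernstein's method; see [Po] for the case $w=0$. For $0<\varepsilon\le1/2$, let

$$F_\varepsilon(\xi)=\frac1{1+\varepsilon}\big(\varepsilon^2+|\xi|^2\big)^{(1+\varepsilon)/2},$$

and let $u_\varepsilon$ minimize $\int_\Omega F_\varepsilon(\nabla u-w)\,\mathrm dx+\frac12\|u-f\|_2^2$ over $W^{1,1+\varepsilon}(\Omega)$. The Euler–Lagrange equation is

$$\operatorname{div}z_\varepsilon=u_\varepsilon-f,\qquad z_\varepsilon=\nabla F_\varepsilon(\nabla u_\varepsilon-w). \tag{A.1}$$

For fixed $\varepsilon$, this is a scalar equation with smooth coefficients whose ellipticity eigenvalues are comparable to $(1+|\nabla u_\varepsilon|)^{\varepsilon-1}$. By classical interior regularity [LU, Chapter 4], $u_\varepsilon\in\mathcal C^\infty(\Omega)$.

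*Convergence.* The infimum of $J_{w,f}$ over $\mathcal C^\infty(\overline\Omega)$ equals its minimum over $\mathrm{BV}(\Omega)$. Indeed, take the usual approximation $\tilde u=\sum_j\rho_{r_j}*(\chi_ju)$ with a partition of unity $\{\chi_j\}$. For small radii it is close to $u$ in $L^2$, and $\nabla\tilde u-w$ is close in $L^1$ to $\sum_j\rho_{r_j}*(\chi_j(Du-w))$. One then uses the density of $\mathcal C^\infty(\overline\Omega)$ in $W^{1,1}(\Omega)\subset L^2(\Omega)$.

We have $F_\varepsilon(\xi)\ge|\xi|-\varepsilon$, and $F_\varepsilon\to|\cdot|$ locally uniformly. Hence $\{u_\varepsilon\}$ is a minimizing family for $J_{w,f}$, and $u_\varepsilon\to u$ in $L^2(\Omega)$ by (4.1).

*Gradient bound.* Near a point where $\nabla u_\varepsilon\ne w$, write

$$\nabla u_\varepsilon-w=m\nu,\qquad m=e^\ell,\qquad\nu=(\cos\vartheta,\sin\vartheta),\qquad\tau=\nu^\perp,$$

and put $H=\partial_\tau\vartheta$ and $\kappa=\partial_\nu\vartheta$. Then $z_\varepsilon=Z(\ell)\nu$ with $Z(\ell)=e^\ell(\varepsilon^2+e^{2\ell})^{(\varepsilon-1)/2}$. Direct differentiation shows that

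$$0\le Z'\le Z,\qquad|Z''|\le Z,\qquad Z\le m^\varepsilon .$$

With $c=\operatorname{curl}w$, equation (A.1) and the identity $\operatorname{curl}(m\nu)=-c$ become

$$Z'\partial_\nu\ell+ZH=u_\varepsilon-f,\qquad\kappa=\partial_\tau\ell-\frac cm .$$

Commuting the derivatives of $\vartheta$ gives $\partial_\nu H=\partial_\tau\kappa-\kappa^2-H^2$. Differentiating the first equation along $\nu$, we obtain

$$\begin{aligned}m+\nu\cdot(w-\nabla f)={}&Z'\big(\nabla^2\ell(\nu,\nu)+\kappa\,\partial_\tau\ell+H\partial_\nu\ell\big)+Z''(\partial_\nu\ell)^2\\&+Z\Big(\nabla^2\ell(\tau,\tau)-H\partial_\nu\ell-\frac{\partial_\tau c-c\,\partial_\tau\ell}m-\kappa^2-H^2\Big).\end{aligned} \tag{A.2}$$

Let $\chi\in\mathcal C_c^\infty(\Omega)$ with $0\le\chi\le1$, and consider a point where $\chi^4m$ attains a positive maximum. If $m\le1$ there, the maximum is at most one. Otherwise we use that, at this point,

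$$|\nabla\ell|\le C\chi^{-1},\qquad\nabla^2\ell\le C\chi^{-2}\,\mathrm{Id}.$$

The terms of (A.2) that are linear in $\kappa$ or $H$ are absorbed by $-Z(\kappa^2+H^2)$. This leaves

$$m\le C+CZ\chi^{-2}\le C+Cm^{1/2}\chi^{-2}.$$

In either case $\chi^4m\le C$, with $C$ independent of $\varepsilon$. Hence the gradients $\nabla u_\varepsilon$ are locally uniformly bounded, and $u$ is locally Lipschitz.

*The dual field.* Since $|z_\varepsilon|\le|\nabla u_\varepsilon-w|^\varepsilon$, a subsequence converges weakly\* in $L^\infty_{\rm loc}$ to a field $z$ with $|z|\le1$ and $\operatorname{div}z=u-f$. By convexity,

$$z_\varepsilon\cdot(\nabla u_\varepsilon-w)\ge F_\varepsilon(\nabla u_\varepsilon-w)-F_\varepsilon(0)\ge|\nabla u_\varepsilon-w|-2\varepsilon .$$

Integration by parts, (A.1), and the strong convergence of $u_\varepsilon$ show that the left-hand side converges to $z\cdot(\nabla u-w)$ in distributions. Lower semicontinuity then gives $z\cdot(\nabla u-w)\ge|\nabla u-w|$, and equality follows from $|z|\le1$. ∎
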